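# MAX-LINEAR APPROXIMATION OF MULTIVARIATE EXTREMAL DEPENDENCE: AN EXACT LIMIT LAW

Claude

*Autonomous unpublished manuscript*

UDC 519.21

ABSTRACT. An estimate of a Pickands dependence function can be made genuine by fitting to it a model whose spectral measure has $m$ atoms. We determine the asymptotic price of this step. For every extreme-value copula, in any fixed dimension $d$, the least uniform error of such a model, multiplied by $m^{d/(d-1)}$, converges to a universal constant times an explicit functional of the spectral density. When this functional is not zero, the optimal atoms have an explicit limit distribution. The same holds in $L^p$ for $p>\max(1,d-2)$. The constant is given by a variational problem, which we solve only for $d=2$. For a smooth copula whose spectral measure has full support, we deduce the limiting distance from Ferreira's moment estimator to the $m$-atom models and, if $d\le3$, the exact asymptotic increase in integrated squared error caused by the fit.

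*2020 Mathematics Subject Classification.* Primary 62G32; Secondary 41A46, 62G05.

*Key words and phrases.* Extreme value copula, Pickands dependence function, max-linear model, best approximation, shape constraints.

## 1. INTRODUCTION

The dependence within a vector of maxima is modelled by an extreme-value copula. In dimension $d\ge2$ this is a copula
$$C(u_1,\dots,u_d)=\exp(-\ell(-\log u_1,\dots,-\log u_d))$$
whose stable tail dependence function $\ell$ is homogeneous of order one. The restriction $A$ of $\ell$ to the simplex $\mathcal S=\{w\in[0,1]^d:\sum_jw_j=1\}$ is the Pickands dependence function. The functions that arise in this way are exactly
$$A(w)=A_H(w):=\int_{\mathcal S}\bigvee_{j=1}^dw_jv_j\,H(dv),\qquad\text{with }\int_{\mathcal S}v_j\,H(dv)=1,\quad j=1,\dots,d.\tag{1}$$
Here $H$ is a positive measure, called the spectral measure, and it is determined by $A$ (Beirlant *et al.* [2], Chapter 8). We say that a measure *has at most $m$ atoms* if it is a sum of $m$ non-negative point masses. Spectral measures of this kind give the max-linear models with $m$ factors. Their dependence functions form a compact class $\mathcal A_m$.

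Ferreira ([9]) proposed a simple moment estimator of $A$ in arbitrary dimensions. It has the right values at the vertices of $\mathcal S$, but it need not be of the form (1). That paper ends by asking for estimators that are, and points to Gudendorf and Segers ([16]). These authors, extending Fils-Villetard *et al.* ([10]), fit a spectral measure supported on a grid. Their Lemma 2 gives a uniform error $O(m^{-1/(d-1)})$ with $m$ grid points, and their limit theorem for a sample of size $n$ requires $m/n^{(d-1)/2}\to\infty$. Density of discrete models is also studied in Fougères *et al.* ([12]). Marcon *et al.* ([17]) avoid large grids by imposing only convexity and bounds, which does not guarantee (1) if $d\ge3$.

Two questions underlie this approach. For a given $A$, what is the error of the best model with $m$ atoms, and where do its atoms lie? The corresponding questions are answered for quantization by Zador's theorem (Zador [23]; Graf and Luschgy [14]), and for polytopes approximating a smooth convex body by curvature formulas (McClure and Vitale [19]; Gruber [15]). For $d=2$ our problem is one of linear splines with free knots, for which such formulas are classical (Burchard and Hale [6]).

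For $d\ge3$ the problem is no longer local. Moving one atom changes $A$ along hypersurfaces that reach the boundary of $\mathcal S$, so approximations built in different regions interfere. Geometrically, $\ell$ is the support function of a max-zonoid (Molchanov [20]). For ordinary zonoids, which present a similar difficulty, the worst-case order of the error is known (Bourgain *et al.* [5]; Matoušek [18]; Siegel [21]). We know of no limit theorem in either setting beyond the plane.

Section 2 answers both questions asymptotically, in the uniform norm and in $L^p$ with $p>\max(1,d-2)$. The limit of the rescaled error is found for every $A$, without smoothness assumptions, and the distribution of the atoms is found whenever this limit is positive. Section 3 applies the result to Ferreira's estimator, for smooth copulas with a spectral measure of full support. Section 4 treats the logistic models, and Section 5 lists what remains open.

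## 2. APPROXIMATION OF PICKANDS DEPENDENCE FUNCTION

Throughout, $k=d-1$, and $c$ denotes positive constants that depend only on $d$. Norms on $\mathcal S$ refer to the measure $dw=dw_1\cdots dw_k$. Put
$$e_{m,p}(f)=\min_{B\in\mathcal A_m}\|f-B\|_p .$$

For $w$ in the relative interior $\mathcal S^\circ$, let $w^*$ be the point of $\mathcal S^\circ$ proportional to $(1/w_1,\dots,1/w_d)$. Let $h$ be the density of the absolutely continuous part of $H$, and define
$$\kappa(w)=h(w^*)\Big(\sum_{j=1}^d\frac1{w_j}\Big)^{-d-1}\Big(\prod_{j=1}^dw_j\Big)^{-2-1/k}.$$
If $\ell$ is smooth, the formula of Coles and Tawn ([7]) for the spectral density gives
$$\kappa(w)=\frac{|\partial_1\cdots\partial_d\,\ell(w)|}{(w_1\cdots w_d)^{1/k}},\tag{2}$$
so that $\kappa=A''$ when $d=2$.

The universal constant comes from a problem on a cube. Let $I_T=(0,T)^k$ and
$$D=(-1)^d\,\partial_1\cdots\partial_k(\partial_1+\dots+\partial_k),$$
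acting on distributions. Define
$$\mathcal E_p(N)=\inf\big\{\|u\|_{L^p(I_1)}:\ 1+Du\text{ is a measure on }I_1\text{ with at most }N\text{ atoms}\big\},$$
$$Q_p=\liminf_{N\to\infty}N^{d/k}\mathcal E_p(N).$$
Thus $Q_p$ depends only on $d$ and $p$. For $d=2$ we have $u''=-1$ between consecutive atoms and equal spacing is optimal, which gives $Q_\infty=1/16$ and $Q_2=1/\sqrt{720}$.

**Theorem 2.1.** *Let $A$ be any $d$-variate Pickands dependence function, let $1<p\le\infty$, and define $s\in(0,1)$ by $1/s=d/k+1/p$. Then $0<Q_p<\infty$, the quantity $\|\kappa\|_s=(\int\kappa^s\,dw)^{1/s}$ is finite, and the following hold.*

*(a) If $p>d-2$, in particular if $p=\infty$, then*
$$\lim_{m\to\infty}m^{d/(d-1)}\,e_{m,p}(A)=Q_p\,\|\kappa\|_s .$$

*(b) Let $p>d-2$ and $\|\kappa\|_s>0$, and let $A_m\in\mathcal A_m$ satisfy $\|A_m-A\|_p/e_{m,p}(A)\to1$. Then $m^{-1}\sum_v\delta_{v^*}$, summed over the spectral atoms $v\in\mathcal S^\circ$ of $A_m$, converges weakly to the probability measure with density proportional to $\kappa^s$.*

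*(c) If $p\le d-2$, all limit points of $m^{d/(d-1)}e_{m,p}(A)$ lie between $Q_p\|\kappa\|_s$ and $Q_q\|\kappa\|_s$, for every $q>d-2$.*

The lower bound is obtained by magnifying an approximation around a typical point. For the upper bound, we first move almost all the mass of $H$ into about $m$ very small boxes, by perturbations that change $A$ only locally. We then replace each box by about one atom. This last operation is not local, but we show that its error is negligible.

### A differential equation

We use on $\mathcal S^\circ$ the coordinates $z_j=\log(w_j/w_d)$, $j\le k$, for which $dw=w_1\cdots w_d\,dz$. For $v\in\mathcal S^\circ$, let $y(v)=(\log(v_d/v_j))_{j\le k}$ be the coordinates of $v^*$.

For a finite signed measure $G$ on $\mathcal S$, define $A_G$ by the integral in (1) and put $U_G(z)=A_G(w)/w_d$. Let $\mu_G$ be the image under $y$ of the restriction of $v_d\,G(dv)$ to $\mathcal S^\circ$. The absolutely continuous part of $\mu_H$ has a density $\rho$, with $\rho(y(v))=v_d\,h(v)\,v_1\cdots v_d$. Setting $\omega(z)=w_d(w_1\cdots w_d)^{1/p}$, we find by substitution that
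$$\|A_G\|_p=\|\omega U_G\|_{L^p(\mathbb R^k)},\qquad(\omega\rho)^s\,dz=\kappa^s\,dw.\tag{3}$$

Let $b_1,\dots,b_k$ be the unit vectors of $\mathbb R^k$, let $b_d=-(1,\dots,1)$, and put
$$L_t=(-1)^k\,\partial_{b_1}\cdots\partial_{b_k}(t+\partial_{b_d}).$$
Then $L_0=D$, and the substitution $z=y+tx$ turns $L_1$ into $t^{-d}L_t$.

**Lemma 2.2.** *We have $L_1U_G=\mu_G$. Conversely, let $V$ be bounded with compact support, and suppose that $L_1V$ is a bounded function. Then the signed measure $G$ on $\mathcal S^\circ$ with $\mu_G=L_1V$ satisfies $U_G=V$ almost everywhere, and $\int v_j\,G(dv)=0$ for all $j$.*

*Proof.* Let $\Phi(z)=\max(1,e^{z_1},\dots,e^{z_k})$. Then $(1+\partial_{b_d})\Phi$ is the indicator of the negative orthant, so $L_1\Phi=\delta_0$. For $v\in\mathcal S^\circ$ we have $U_{\delta_v}=v_d\Phi(\cdot-y(v))$. If $v_j=0$, then $U_{\delta_v}$ is annihilated by the $j$th factor of $L_1$. Integration with respect to $G$ gives the first claim.

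For the second, $U_G=\Phi*L_1V=(L_1\Phi)*V=V$. Hence the continuous function $A_G$ vanishes near the boundary of $\mathcal S$. Its value at the $j$th vertex is $\int v_j\,G(dv)$. $\square$

### Replacing small boxes by atoms

For $r>0$, an *$r$-box* is a set $\{v\in\mathcal S:a_j\le v_j\le e^ra_j\text{ for all }j\}$ with $a_j\ge0$. It is convex. If $y(v)$ ranges over a cube of side $r/2$, then $v$ stays in an $r$-box.

The next expansion uses the sampling technique of Frazier and Jawerth ([13]). Its truncation is of the kind familiar in hyperbolic cross approximation (Dũng *et al.* [8]).

**Lemma 2.3.** *There are countably many disjoint finite index sets $B$, called blocks, summable weights $\varepsilon_B>0$, and Borel functions $\varphi_a,\psi_a$ on $\mathcal S$ such that*
$$\bigvee_jw_jv_j=\sum_jw_jv_j+\sum_B\sum_{a\in B}\varphi_a(w)\psi_a(v),\tag{4}$$
$$\sum_{a\in B}|\varphi_a(w)|\le c,\qquad\sum_{a\in B}|\psi_a(v)|\le c\,\varepsilon_B,\qquad\sum_{a\in B}|\psi_a(v)-\psi_a(v')|\le cr,\tag{5}$$
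*the last inequality for $v,v'$ in a common $r$-box. For each integer $R\ge0$, the blocks can be divided into low and high ones so that*
$$\sum_{B\text{ low}}\#B\le c\,2^{kR},\qquad\sum_{B\text{ high}}\varepsilon_B^{\theta}\le c\,2^{-\theta R},\quad\theta\in\{\tfrac14,\tfrac12\}.\tag{6}$$

*Proof.* By inclusion–exclusion it suffices to expand $\bigwedge_{j\in J}w_jv_j$ for each set $J$ with $|J|\ge2$. Let $\langle w\rangle$ be the geometric mean of $(w_j)_{j\in J}$. The functions attached to $J$ are defined to be zero when a coordinate in $J$ vanishes. Otherwise, with $g(t)=e^{-t/|J|}\mathbb 1(t>0)$,
$$\bigwedge_{j\in J}w_jv_j=\langle w\rangle\langle v\rangle\int_{\mathbb R}\prod_{j\in J}g\big(\log(w_jv_j)-\sigma\big)\,d\sigma.\tag{7}$$

Take $\phi\in C_c^\infty((-2,2))$ equal to one on $[-1,1]$. Write $g=\sum_{l\ge0}g_l$, where $\hat g_0=\phi\hat g$ and $\hat g_l=(\phi(2^{-l}\cdot)-\phi(2^{1-l}\cdot))\hat g$. We take $\phi$ even, so the $g_l$ are real. Since $\hat g(\xi)=(1/|J|+\mathrm i\xi)^{-1}$, the functions $g_l(2^{-l}\cdot)$ form a bounded family of Schwartz functions. In particular,
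$$|g_l(t)|+2^{-l}|g_l'(t)|\le c(1+2^l|t|)^{-2}.\tag{8}$$
Let $\chi$ be a real Schwartz function whose Fourier transform equals one on $[-2,2]$ and is supported in $(-\pi,\pi)$. Poisson summation gives
$$g_l(x+y)=\sum_{n\in\mathbb Z}\chi(2^lx-n)\,g_l(2^{-l}n+y).\tag{9}$$

The series for $g$ converges in $L^{|J|}(\mathbb R)$, so by Hölder's inequality we may insert it in each factor of (7). This gives a sum over $l=(l_j)_{j\in J}$. By (8), the term of index $l$ is at most $c2^{-M}$, where $M=\max_jl_j$, so the sum converges absolutely.

Fix $l$, choose $i\in J$ with $l_i=M$, and put $x_j=\log(w_j/w_i)$ and $y_j=\log(v_j/v_i)$. By a shift of $\sigma$ and (9), the term of index $l$ is the sum over $n\in\mathbb Z^{J\setminus\{i\}}$ of the products of
$$\varphi_a(w)=4^{\gamma}\langle w\rangle\prod_{j\ne i}\chi(2^{l_j}x_j-n_j),$$
$$\psi_a(v)=4^{-\gamma}\langle v\rangle\int g_M(\sigma)\prod_{j\ne i}g_{l_j}(2^{-l_j}n_j+y_j+\sigma)\,d\sigma .$$
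Here $a=(J,l,n)$, and $\gamma$ is the least non-negative integer with $|n_j|\le2^{l_j+\gamma}$ for all $j\neq i$. The sign from inclusion–exclusion is absorbed in $\varphi_a$. A block consists of the indices with the same $(J,l,\gamma)$, and its weight is $\varepsilon_B=2^{-M-2\gamma}$.

The first bound in (5) follows from the rapid decay of $\chi$ and the inequalities
$$4^\gamma\le c\big(1+\max_j|x_j|\big)^2\prod_{j\ne i}\big(1+|2^{l_j}x_j-n_j|\big)^2,\qquad\langle w\rangle\le\exp\big(-\max_j|x_j|/d\big).$$
The second follows from (8), on summing over $n$ inside the integral and using $\|g_M\|_1\le c2^{-M}$. A derivative in $y_j$ costs a factor of at most $2^M$ in this estimate. Within an $r$-box, $y_j$ varies by at most $2r$ and $\langle v\rangle$ by at most $r$, unless $\langle v\rangle$ vanishes identically. This gives the third bound.

Finally, assign to a block the non-negative integers $u=M+2\gamma$ and $t=\gamma+kM-\sum_{j\ne i}l_j$. Then
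$$\varepsilon_B=2^{-u},\qquad\#B\le c\,2^{ku-t},\qquad t\le ku.$$
Since $\gamma\le t$ and $0\le M-l_j\le t$, at most $c(1+t)^{d+1}$ blocks share a pair $(u,t)$. Hence the weights are summable. Call a block low if $u\le R+t/(2k)$. Summing first over $u$ and then over $t$ proves (6). $\square$

We now use the iterative rounding of Beck and Fiala ([1]). Discrepancy methods of a different kind were applied to zonoids in [18] and [21]. Part (i) below will dispose of small remainders of mass, and part (ii) will turn boxes into atoms.

**Lemma 2.4.** *Let $G$ be a positive measure on $\mathcal S$ with finite mass $|G|$, and let $m\ge c$ be an integer.*

*(i) There is a measure $G'$ with at most $m$ atoms and the same first moments as $G$, such that $\|A_G-A_{G'}\|_\infty\le c|G|m^{-d/k}$.*

*(ii) If $G$ is carried by $N$ $r$-boxes, there is a measure $G'$ with at most $N+m$ atoms and the same first moments as $G$, such that*
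$$\|A_G-A_{G'}\|_\infty\le c|G|\,m^{-d/k}\,(rm^{1/k})^{1/2}.$$

*Proof.* In case (i), put $N=1$ and use $\mathcal S$ in place of a box. Split $G$ into $N$ parts, each carried by one box. Split each part into equal submeasures of mass at most $\tau=4|G|/m$, which we call cells. This can be done with at most $N+m/4$ cells.

Partition each box finely and, within each cell, move the mass of every piece to its barycentre. This preserves the moments and causes an arbitrarily small error. We may therefore assume that each cell is given by finitely many weights at fixed points.

Choose $R$ with $2^{kR}\ge m/c$ such that $m_0:=d+\sum_{B\text{ low}}\#B\le m/8$. Put $\zeta_B=\varepsilon_B$ in case (i) and $\zeta_B=(r\varepsilon_B)^{1/2}$ in case (ii). Form a matrix with one row for each index $a$ in a high block $B$, and one column for each weight. If the weight sits at $v$, the entry is
$$\zeta_B^{-1/2}\big(\psi_a(v)-\psi_a(v^0)\big),$$
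where $v^0$ is a fixed support point of the same cell. By (5), the absolute sum of each column is at most
$$\Lambda=c\sum_{B\text{ high}}\zeta_B^{1/2}.$$

Call a weight *free* if it is positive and its cell contains another positive weight. Let $F$ be the number of free weights. Call a row *large* if its absolute sum over the free columns exceeds $4\Lambda$. There are fewer than $F/4$ large rows, and at most $F/2$ cells contain free weights.

If $F\ge4m_0$, there is thus a non-zero direction of change of the free weights that preserves the mass of each cell, the value of each large row, the first moments, and $\int\psi_a\,dG$ for each low index $a$. Move in this direction until a weight becomes zero, and repeat. The set of free weights decreases at each step, so the process ends with $F<4m_0$. The resulting measure $G'$ has at most $N+3m/4$ atoms.

The value of a row stays constant while the row is large. Afterwards, only weights that were free at that moment can change, each by at most $\tau$ in total. So each row changes by at most $4\Lambda\tau$. As the cell masses are preserved, this means that
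$$\Big|\int\psi_a\,d(G-G')\Big|\le4\Lambda\tau\,\zeta_B^{1/2}\qquad(a\in B,\ B\text{ high}).$$
By (4) and (5), $\|A_G-A_{G'}\|_\infty\le c\tau\Lambda^2$. By (6), $\Lambda^2\le cm^{-1/k}$ in case (i), and $\Lambda^2\le c(rm^{-1/k})^{1/2}$ in case (ii). $\square$

### The lower bound

We follow the blow-up method of the calculus of variations (Fonseca and Müller [11]).

**Lemma 2.5.** *Let $A_{H_m}\in\mathcal A_m$ be such that $m^{d/k}\|A_{H_m}-A\|_p$ is bounded. Put $W_m=m^{d/k}(U_{H_m}-U_H)$ and $\pi_m=m^{-1}\sum_v\delta_{y(v)}$, summed over the atoms of $H_m$ in $\mathcal S^\circ$. Then, for every open $O\subset\mathbb R^k$ and every $0<Q'<Q_p$,*
$$\liminf_{m\to\infty}\ \pi_m(O)^{d/k}\,\|\omega W_m\|_{L^p(O)}\ge Q'\,\|\omega\rho\|_{L^s(O)}.$$

*Proof.* Choose $N_0\ge1$ with $N^{d/k}\mathcal E_p(N)\ge Q'$ for all $N\ge N_0$. Fix $T,\delta>0$ and put $t=Tm^{-1/k}$. For $y\in\mathbb R^k$ let
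$$N_m(y)=m\pi_m(y+tI_1),\qquad\lambda_m(y)=\frac{N_m(y)+N_0}{T^k},\qquad\epsilon_m(y)=\|(\omega W_m)(y+t\,\cdot)\|_{L^p(I_1)}.$$
We claim that, for almost every $y$,
$$\liminf_{m\to\infty}\lambda_m(y)^{d/k}\big(\epsilon_m(y)+\delta\big)\ge Q'\omega(y)\rho(y).\tag{10}$$

We may assume that $\rho(y)>0$. By Lebesgue's differentiation theorem, we may also assume that $\mu_H(y+t\,\cdot)/(\rho(y)t^k)$ tends to Lebesgue measure on $I_1$ in total variation. If the lower limit in (10) is finite, it is attained along a subsequence on which $N_m(y)=N$ is constant and $\epsilon_m(y)\to\epsilon<\infty$.

The functions $u_m(x)=W_m(y+tx)/(\rho(y)T^d)$ are then bounded in $L^p(I_1)$. A further subsequence converges weak-$*$ to some $u$ with $\|u\|_p\le\epsilon/(\omega(y)\rho(y)T^d)$. By Lemma 2.2,
$$L_tu_m=\frac{(\mu_{H_m}-\mu_H)(y+t\,\cdot)}{\rho(y)t^k}.$$
Hence $1+Du$ is a distributional limit of measures with at most $N$ atoms. It is therefore a positive measure whose support has at most $N$ points. Consequently
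$$\|u\|_p\ge\mathcal E_p(N+N_0)\ge Q'(N+N_0)^{-d/k},$$
which proves (10).

Let $K\subset O$ be compact, with Lebesgue measure $|K|$. For large $m$, Fubini's theorem gives
$$\int_K\lambda_m\le\pi_m(O)+N_0|K|T^{-k},\qquad\|\epsilon_m\|_{L^p(K)}\le\|\omega W_m\|_{L^p(O)}.$$
Fatou's lemma, (10) and Hölder's inequality with $1/s=d/k+1/p$ now yield
$$Q'\|\omega\rho\|_{L^s(K)}\le\liminf_{m\to\infty}\big(\pi_m(O)+N_0|K|T^{-k}\big)^{d/k}\big(\|\omega W_m\|_{L^p(O)}+\delta|K|^{1/p}\big).$$
Both factors are bounded in $m$. Let $\delta\to0$ and $T\to\infty$, and then let $K$ increase to $O$. $\square$

We can now check that the constants are non-trivial. Fix $\phi\in C_c^\infty(I_1)$ with integral one, and let $u$ be admissible for $\mathcal E_p(N)$. Divide $I_1$ into cubes of side $t=1/\lceil(2N)^{1/k}\rceil$. At least half of them contain no atom, and there $Du=-1$. Testing against a rescaled copy of $\phi$ shows that the integral of $|u|$ over such a cube is at least $t^{k+d}/\|D\phi\|_\infty$. Thus $\|u\|_p\ge\|u\|_1\ge N^{-d/k}/c$, and $Q_p>0$.

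Lemmas 2.4(i) and 2.5, together with (3), give $Q'\|\kappa\|_s\le c$ for every $A$ and every $0<Q'<Q_p$. Hence $\|\kappa\|_s<\infty$. Taking for $H$ a multiple of Lebesgue measure shows that $Q_p<\infty$.

### The upper bound

Fix $r\in(0,1)$ and let $\tau_jF(x)=F(x+rb_j)$. For $t\ge0$ define
$$M_tF(x)=\int_{[0,1]^d}e^{tr\theta_d}F\Big(x+r\sum_{j=1}^d\theta_jb_j\Big)d\theta,$$
$$\Delta_t=(-1)^kr^{-d}(\tau_1-1)\cdots(\tau_k-1)(e^{tr}\tau_d-1).$$
All the shifts involved have maximum norm at most $r$. The operator $M_t$ is a convolution with an exponential box spline (de Boor *et al.* [4]). Integrating in each $\theta_j$ gives, in the sense of distributions,
$$L_tM_tF=\Delta_tF.\tag{11}$$

The next lemma cuts off a nearly optimal solution on the cube without losing positivity. It is the only place where the exponent is restricted. The cut-off is optimized shell by shell, as in Bella and Schäffner ([3]).

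**Lemma 2.6.** *Let $\max(1,d-2)<q\le\infty$ and $r,\eta\in(0,1)$. There are an integer $N=T^k$ and a continuous function $f$ on $\mathbb R^k$, supported in $[4,T-4]^k$, such that*
$$T^{-k/q}\|f\|_q\le Q_q+\eta,\qquad1+\Delta_0f=\nu_1+\nu_2\quad\text{on }I_T.$$
*Here $\nu_1\ge0$ vanishes outside $N$ cubes of side $4r$, while $\nu_2\ge\eta/2$ and $\int_{I_T}\nu_2\le4d\eta T^k$.*

*Proof.* For arbitrarily large $N$ there is an admissible $u$ with $N^{d/k}\|u\|_q\le Q_q+\eta$. Put $u_0(x)=T^du(x/T)$ on $I_T$ and $u_0=0$ elsewhere. Then $1+Du_0$ has at most $N$ atoms on $I_T$, and $T^{-k/q}\|u_0\|_q\le Q_q+\eta$.

Let $u_1$ be the convolution of $u_0$ with a fixed smooth probability density supported in $[-r,r]^k$. Let $\delta(x)$ be the distance, in maximum norm, from $x$ to the complement of $I_T$. By (11), $1+\Delta_0u_1=M_0(1+Du_1)$. On $\{\delta>2r\}$, this function is non-negative and vanishes at distance greater than $2r$ from the atoms.

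For integers $4\le i<\lfloor\eta T\rfloor$, put
$$a_i=1+\sup\{|u_1(x)|:i-1\le\delta(x)\le i+2\}.$$
The supremum is at most a constant times the $L^q$ norm of $u_0$ on $\{i-2\le\delta\le i+3\}$. These shells have bounded overlap, so $\|(a_i)\|_{\ell^q}=O(T^{k/q})$, with constants depending on $r$, $q$ and $d$. The harmonic mean is at most the mean of order $q$, and therefore
$$\Lambda:=\sum_i\frac1{a_i}\ge\frac{(\lfloor\eta T\rfloor-4)^{1+1/q}}{\|(a_i)\|_{\ell^q}}\longrightarrow\infty\qquad(T\to\infty),$$
because $q>k-1$.

Let $\chi$ be the continuous function equal to $0$ up to $4$, with slope $1/(\Lambda a_i)$ on $[i,i+1]$, and equal to $1$ from $\lfloor\eta T\rfloor$ onwards. Put $\phi=\chi\circ\delta$ and $f=(1-\eta)\phi u_1$. Then $\|f\|_q\le\|u_0\|_q$. If $|x-x'|_\infty\le r$, then $|\phi(x')-\phi(x)|\,|u_1(x')|\le r/\Lambda$. It follows that, for large $T$,
$$\big|\Delta_0f-(1-\eta)\phi\,\Delta_0u_1\big|\le2^dr^{1-d}/\Lambda\le\eta/2 .$$

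Take $\nu_1=(1-\eta)\phi\,(1+\Delta_0u_1)$. Then $\nu_2$ differs from $1-(1-\eta)\phi$ by at most $\eta/2$. So $\eta/2\le\nu_2\le2$ everywhere, and $\nu_2\le2\eta$ outside a set of measure at most $2k\eta T^k$. $\square$

**Lemma 2.7.** *If $1<p\le q\le\infty$ and $q>d-2$, then*
$$\limsup_{m\to\infty}m^{d/k}e_{m,p}(A)\le Q_q\|\kappa\|_s .$$

*Proof.* Fix $r_0,\eta_0,\theta\in(0,1)$. In this proof a *small box* is an $(r_0m^{-1/k})$-box, and $o(\cdot)$ refers to $m\to\infty$.

*Step 1: splitting $H$.* Divide $\{\rho>0\}$ into countably many Borel sets on which $\rho$ and $\omega$ vary by factors close to one. By inner regularity, we find finitely many disjoint compact sets $K_i$ of positive measure and numbers $\rho_i>0$ with the following properties:

- On $K_i$ we have $\rho_i\le\rho$ and $\omega_i:=\max_{K_i}\omega\le(1+\eta_0)\omega$.
- The measure $H_0$ on $\mathcal S^\circ$ with $\mu_{H_0}=\sum_i\rho_i\mathbb 1_{K_i}$ accounts for the absolutely continuous part of $H$, up to a mass of at most $\eta_0$.

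Up to a further mass $\eta_0$, the singular part of $H$ is carried by a compact null subset of $\mathcal S^\circ$ and by compact subsets of the relative interiors of the proper faces. These sets can be covered by $o(m)$ small boxes.

Put
$$Z=\sum_i(\omega_i\rho_i)^s|K_i|,\qquad\lambda_i=(\omega_i\rho_i)^s/Z,\qquad t_i=(m\lambda_i)^{-1/k}.$$
By (3), $Z^{1/s}\le(1+\eta_0)\|\kappa\|_s$. If there are no sets $K_i$, take $V=0$ in what follows.

*Step 2: local perturbations.* Choose $r\in(0,1)$ with $8r\lambda_i^{-1/k}\le r_0$ for all $i$. Let $\eta\le\eta_0$, to be fixed in Step 3, and take $N,T,f$ from Lemma 2.6. None of these depends on $m$.

Cover $K_i$ by those tiles $y+t_iI_T$ of a regular grid whose closures meet it. For large $m$, the tiles belonging to different sets $K_i$ are disjoint. Since $K_i$ is compact, the total volume of its tiles tends to $|K_i|$.

A tile may contain points outside $K_i$, where there need be no mass to remove. For each tile we therefore introduce
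$$E=\{x\in\mathbb R^k:\ y+t_ix'\in K_i\text{ for all }x'\in(x+r\mathbb Z^k)\cap I_T\}.$$
This set is invariant under the shifts $rb_j$, so $\Delta_t(f\mathbb 1_E)=\mathbb 1_E\Delta_tf$. A coset of $r\mathbb Z^k$ has at most $(T/r+1)^k$ points in $I_T$. Summing over the tiles of $K_i$, we get
$$\sum t_i^k\,|I_T\setminus E|\le(T/r+1)^k\sum\big|(y+t_iI_T)\setminus K_i\big|=o(1).\tag{12}$$

Define $V$ on each tile by
$$V(y+t_ix)=\rho_i\,t_i^d\,M_{t_i}(f\mathbb 1_E)(x),$$
and put $V=0$ elsewhere. Each piece has compact support inside its tile. By (11),
$$(L_1V)(y+t_ix)=\rho_i\mathbb 1_E(x)\,\Delta_{t_i}f(x).$$
Let $G$ be the signed measure that Lemma 2.2 associates with $V$. Then $H^\sharp=H+G$ has the same first moments as $H$.

The norm of $M_t$ on $L^p$ is at most $e^{tr}$, and $T^{-k/p}\|f\|_p\le Q_q+\eta_0$ because $p\le q$. By (3) and the continuity of $\omega$,
$$\begin{aligned}m^{d/k}\|A_{H^\sharp}-A\|_p&\le(Q_q+\eta_0)\Big\|\sum_i\omega_i\rho_i\lambda_i^{-d/k}\mathbb 1_{K_i}\Big\|_p+o(1)\\&=(Q_q+\eta_0)Z^{1/s}+o(1).\end{aligned}\tag{13}$$

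*Step 3: positivity and concentration.* At the point $y+t_ix$ of a tile, the density of $\mu_{H_0+G}$ is $\rho_i$ times
$$\mathbb 1_E\,\nu_1+\mathbb 1_E\big(\nu_2+(\Delta_{t_i}-\Delta_0)f\big)+\big(\mathbb 1_{K_i}(y+t_ix)-\mathbb 1_E\big).\tag{14}$$
Since $(\Delta_{t_i}-\Delta_0)f\to0$ uniformly and $\nu_2\ge\eta/2$, all three terms are non-negative for large $m$. Thus $H^\sharp$ is a spectral measure.

The first term of (14) is carried by $N$ small boxes per tile. A tile has volume $N/(m\lambda_i)$, so the total number of these boxes is
$$m\sum_i\lambda_i|K_i|+o(m)=m+o(m).$$
The factor $1/v_d$, which converts $\mu$-mass into spectral mass, is bounded near $\bigcup_iK_i$. By Lemma 2.6, we can therefore fix $\eta$, depending only on the data of Step 1, so that the second terms have total spectral mass at most $\eta_0+o(1)$. The third terms have total mass $o(1)$ by (12).

Together with Step 1, this gives $H^\sharp=H_1+H_2$ for large $m$, with both measures positive. Here $H_1$ is carried by at most $m+o(m)$ small boxes, $|H_1|\le d$, and $|H_2|\le4\eta_0$.

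*Step 4: rounding.* Apply Lemma 2.4(ii) to $H_1$ and Lemma 2.4(i) to $H_2$, both with $\lceil\theta m\rceil$ in place of $m$. For large $m$, the sum of the two resulting measures is a spectral measure with at most $(1+3\theta)m$ atoms. Its dependence function is uniformly within
$$c\,\theta^{-d/k}(\sqrt{r_0}+\eta_0)\,m^{-d/k}$$
of $A_{H^\sharp}$. By (13) and the monotonicity of $e_{m,p}$ in $m$,
$$\limsup_{m\to\infty}m^{d/k}e_{m,p}(A)\le(1+3\theta)^{d/k}\Big[(Q_q+\eta_0)(1+\eta_0)\|\kappa\|_s+c\,\theta^{-d/k}(\sqrt{r_0}+\eta_0)\Big].$$
Let $r_0,\eta_0\to0$, and then $\theta\to0$. $\square$

*Proof of Theorem 2.1.* Positivity and finiteness were shown after Lemma 2.5. By Lemma 2.4(i), the best approximations of $A$ satisfy the hypothesis of Lemma 2.5. Taking $O=\mathbb R^k$ gives $\liminf m^{d/k}e_{m,p}(A)\ge Q_p\|\kappa\|_s$. Together with Lemma 2.7, this proves (a) and (c).

For (b), let $P$ be the probability measure on $\mathbb R^k$ with density proportional to $(\omega\rho)^s$. Let $O_1$ be a bounded open rectangle and $O_2$ the complement of its closure. Consider a subsequence along which $\pi_m(O_i)\to\alpha_i$, so that $\alpha_1+\alpha_2\le1$.

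If $p=\infty$, Lemma 2.5 and (a) give $\alpha_i\ge P(O_i)$, and equality follows. If $p<\infty$, we may also assume that the fractions of $\|\omega W_m\|_p^p$ coming from $O_i$ converge to numbers $\beta_i$, with $\beta_1+\beta_2=1$. With $\theta=sd/k\in(0,1)$, Lemma 2.5 and (a) give
$$P(O_i)\le\alpha_i^{\theta}\beta_i^{1-\theta}\le\theta\alpha_i+(1-\theta)\beta_i .$$
Summing over $i$ forces equality throughout, so $\alpha_i=\beta_i=P(O_i)$.

Thus $\pi_m(O_1)\to P(O_1)$ for every such rectangle. Since $\pi_m$ has mass at most one, it converges weakly to $P$. By (3), this is the assertion. $\square$

*Remark 2.8.* The proof applies unchanged if the error $A-B$ is multiplied by a continuous function $\xi>0$ on $\mathcal S$. One replaces $\omega$ by $\xi\omega$ and $\kappa$ by $\xi\kappa$. The choice $\xi=1/A$ gives the relative error.

## 3. ESTIMATION OF PICKANDS DEPENDENCE FUNCTION

Consider $n$ independent observations with continuous margins and extreme-value copula $C$. Let $\widehat U_{i,j}$ be the rank of the $i$th observation in the $j$th component, divided by $n+1$. Ferreira's estimator $\widehat A_n$ is defined by
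$$\frac{\widehat A_n(w)}{1+\widehat A_n(w)}=\frac1n\sum_{i=1}^n\bigvee_{j=1}^d\widehat U_{i,j}^{1/w_j},$$
where $u^{1/0}=0$. The process $\mathbb A_n=\sqrt n(\widehat A_n-A)$ lies in the space $\mathcal C_0$ of continuous functions on $\mathcal S$ that vanish at the vertices, with the uniform norm. We use the following smoothness condition.

- (A) For all $i,j$, the derivative $\partial_jC$ exists and is continuous on $\{0<u_j<1\}$, the derivative $\partial_i\partial_jC$ exists and is continuous on $\{0<u_i,u_j<1\}$, and $\max\{u_i(1-u_i),u_j(1-u_j)\}\,|\partial_i\partial_jC(u)|$ is bounded on the latter set.

Under (A), $\mathbb A_n$ converges weakly in the uniform norm to a centred Gaussian process $\mathbb A$ with continuous paths (Ferreira [9], Proposition 2.1). See also Marcon *et al.* ([17], Theorem 2.4) for a closely related estimator. Only the weak convergence in $\mathcal C_0$ is used below, so any other estimator with this property would serve.

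Let $\widetilde A_n$ be a measurable minimizer of $\|\widehat A_n-B\|_p$ over $B\in\mathcal A_{m_n}$. It is a genuine Pickands dependence function.

**Theorem 3.1.** *Assume (A), and suppose that $H$ has support $\mathcal S$. Let $\max(1,d-2)<p\le\infty$ and $\sqrt n\,m_n^{-d/(d-1)}\to\tau\in[0,\infty)$. Then*
$$\sqrt n\,\|\widetilde A_n-\widehat A_n\|_p\longrightarrow\tau\,Q_p\|\kappa\|_s\quad\text{in probability}.\tag{15}$$
*If $d\le3$ and $p=2$, then also*
$$n\int_{\mathcal S}(\widetilde A_n-A)^2\,dw\longrightarrow\int_{\mathcal S}\mathbb A^2\,dw+\tau^2Q_2^2\|\kappa\|_s^2\quad\text{in distribution}.\tag{16}$$

*Proof.* Let $\mathcal F$ be the linear space of functions $A_{fH}$, where $f$ is bounded and measurable and $\int v_jf\,dH=0$ for all $j$. We first show that $\mathcal F$ is dense in $\mathcal C_0$.

Suppose that a finite signed measure $G$ annihilates $\mathcal F$. The kernel in (1) is symmetric, so $\int A_Gf\,dH=0$ for all such $f$. Hence $A_G$ agrees with a linear function $H$-almost everywhere, and so everywhere by continuity and full support.

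The map $G\mapsto A_G$ is injective on signed measures. Indeed, if $A_{G^+}=A_{G^-}$, then adding the same masses at the vertices to $G^+$ and $G^-$ and rescaling gives two spectral measures with the same dependence function. Linear functions correspond to measures on the vertices. So $G$ is carried by the vertices and annihilates $\mathcal C_0$. Density follows from the Hahn–Banach theorem.

Next put $K=\tau Q_p\|\kappa\|_s$ and
$$\Psi_n(g)=\sqrt n\,e_{m_n,p}(A+g/\sqrt n),\qquad g\in\mathcal C_0.$$
If $G$ and $G'$ are spectral measures with $G\ge(1-\theta)G'$, then Lemma 2.4(i), applied to the difference, gives
$$e_{m+m',p}(A_G)\le e_{m,p}(A_{G'})+c\,\theta\,(m')^{-d/k}\qquad(m'\ge c).\tag{17}$$
For $g=A_{fH}\in\mathcal F$ and large $n$, this applies to $H$ and $(1+f/\sqrt n)H$ in either order, with $\theta=\|f\|_\infty/\sqrt n\to0$. Take $m'=\lceil\delta m_n\rceil$, use Theorem 2.1(a), and let $\delta\to0$. We obtain $\Psi_n(g)\to K$.

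The maps $\Psi_n$ are 1-Lipschitz, so this convergence extends to $\mathcal C_0$ and is uniform on compact sets. By tightness, $\Psi_n(t\mathbb A_n)\to K$ in probability for each real $t$. The case $t=1$ is (15).

Finally, let $p=2$ and $R_n=\sqrt n(\widetilde A_n-\widehat A_n)$. Then $\|R_n\|_2\to K$ in probability, while
$$\|R_n+t\mathbb A_n\|_2\ge\Psi_n((1-t)\mathbb A_n)=K+o_P(1).$$
Squaring for $t$ and $-t$ gives $|\langle R_n,\mathbb A_n\rangle|\le\frac t2\|\mathbb A_n\|_2^2+o_P(1)$ for every $t>0$. Thus $\langle R_n,\mathbb A_n\rangle\to0$ in probability, and
$$\|R_n+\mathbb A_n\|_2^2=\|\mathbb A_n\|_2^2+K^2+o_P(1).$$
This proves (16). $\square$

**Corollary 3.2.** *Assume (A), and suppose that $H$ has support $\mathcal S$ and is not singular. Take $p=\infty$, so that $s=(d-1)/d$. For $t>0$, let $\widehat m_n$ be the least number of factors of a max-linear model within uniform distance $t/\sqrt n$ of $\widehat A_n$. Then*
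$$n^{-(d-1)/(2d)}\,\widehat m_n\longrightarrow(Q_\infty/t)^{s}\int_{\mathcal S}\kappa^s\,dw\quad\text{in probability}.$$
*An estimator with values in $\mathcal A_{m_n}$ can be uniformly within $o_P(n^{-1/2})$ of $\widehat A_n$ if and only if $m_n/n^{(d-1)/(2d)}\to\infty$. In that case $\sqrt n(\widetilde A_n-A)$ converges weakly to $\mathbb A$ in the uniform norm.*

*Proof.* Apply (15) with $\lceil b\,n^{k/(2d)}\rceil$ factors, where $b>0$. The limit is $b^{-d/k}Q_\infty\|\kappa\|_s$, which is positive and decreases to zero as $b\to\infty$. The assertions follow from the monotonicity of $e_{m,\infty}$ in $m$. $\square$

## 4. EXAMPLES

We consider the two families simulated in Ferreira ([9]). For the symmetric logistic model $\ell(x)=(\sum_jx_j^{1/\alpha})^\alpha$, with $0<\alpha<1$, formula (2) gives
$$\kappa(w)=\prod_{i=1}^{k}\Big(\frac i\alpha-1\Big)\Big(\prod_jw_j\Big)^{1/\alpha-d/k}\Big(\sum_jw_j^{1/\alpha}\Big)^{\alpha-d}.$$
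For the relative uniform error (Remark 2.8), the substitution $t_j=w_j^{1/\alpha}/\sum_iw_i^{1/\alpha}$ leads to a Dirichlet integral, and
$$\lim_{m\to\infty}m^{d/k}\min_{B\in\mathcal A_m}\Big\|\frac BA-1\Big\|_\infty=Q_\infty\Big(\frac{\Gamma(k/d)^d}{\Gamma(k)}\Big)^{d/k}\alpha\prod_{i=1}^k(i-\alpha).$$
For $d=2$ the limit is $\pi^2\alpha(1-\alpha)/16$. In every dimension it vanishes linearly both at complete dependence and at independence.

In the asymmetric logistic model (Tawn [22]), $\ell$ is a sum of terms indexed by the non-empty subsets of $\{1,\dots,d\}$. The derivative in (2) annihilates every term except the one for the full set. Thus the parameters attached to proper subsets affect neither the limit in Theorem 2.1(a) nor the distribution in Theorem 2.1(b).

We can also identify the copula with the largest limit. Put $\beta(w)=(w_1\cdots w_d)^{1/k}\sum_j1/w_j$, which is at least $d^{-1/k}$. A change of variables gives $\int\kappa\beta\,dw=\int h\,dv\le d$. By Hölder's inequality,
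$$\|\kappa\|_s\le d\,\|1/\beta\|_{s/(1-s)} .$$
Equality holds exactly when $H$ is absolutely continuous and $\kappa$ is proportional to $\beta^{-1/(1-s)}$. The corresponding measure of mass $d$ is symmetric, so it satisfies the constraints in (1). For $d=2$ it gives $A(w)=1-w_1w_2$.

## 5. DISCUSSION

In the uniform norm, the leading error of max-linear approximation depends on the copula only through the function $\kappa$. This function plays in every dimension the role that $A''$ plays in the plane. When it is not zero, it also locates the optimal factors. Under the assumptions of Section 3, it determines how many factors a genuine version of the moment estimator needs.

Several questions remain. We do not know the value of $Q_p$ for $d\ge3$. For $1<p\le d-2$, which includes the integrated squared error when $d\ge4$, we have only the two-sided bounds of Theorem 2.1(c). An extension of Lemma 2.6 to these exponents would give the limit. Finally, the results concern a fixed dimension and exact minimizers. The fit over $\mathcal A_m$ is not a convex problem, and neither its computation nor its finite-sample behaviour has been studied here.
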